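\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Locality Bounds for the Nearest Undirected\\ Graph Laplacian in Frobenius Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
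Sato and Suzuki showed that the nearest directed graph Laplacian in the Frobenius norm is obtained in one sweep over the rows of the given matrix. They left open the undirected problem, where symmetry couples the rows. We study how well $r$ sweeps can solve it when the graph structure is known. If the edges can be oriented with out-degrees at most $\alpha$, then $r$ sweeps of a weighted form of their sorting algorithm approximate the optimal distance within the factor $\coth(r\arsinh\sqrt{2/\alpha})$, whatever the maximum degree. For every even $\alpha$ and every $r$, we construct instances showing that no method with $r$ sweeps guarantees a smaller factor, even with unlimited computation in each row. For graphs of maximum degree at most an even number $\Delta$, the best factor is exactly $\coth((2r+1)\arsinh\Delta^{-1/2})$. On graphs with at most $n$ nodes and $m$ edges, if computation and storage are unrestricted, the worst-case number of sweeps needed for the factor $1+\varepsilon\le 3/2$ is $\Theta(\min\{n^{1/3}\log^{2/3}(1/\varepsilon),\,m^{1/5}\log^{4/5}(1/\varepsilon),\,n,\,m\})$. The results extend to graphs in which self-loops are allowed.
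\end{abstract}

\noindent\textbf{Key words.} Convex Quadratic Optimization, Graph Laplacian, Local Algorithm, Lower Bound, Undirected Graph

\smallskip
\noindent\textbf{AMS subject classifications.} 05C50, 68Q17, 90C20

\section{Introduction}
\subsection{Background}
Diffusion and consensus on a network are described by the system $\dot x(t)=-Lx(t)$, where $L$ is a graph Laplacian. A matrix $A$ estimated from data seldom has the signs and row sums that this model requires. When the graph structure is known, $A$ can be repaired by solving
\begin{equation}\label{eq:intro}
\begin{aligned}
\min_{L\in\R^{n\times n}}\quad&\|A-L\|_\Fro^2\\
\text{subject to}\quad&L\text{ is a Laplacian of the given graph}.
\end{aligned}
\end{equation}
Projected gradient methods for system identification and model reduction solve \eqref{eq:intro} many times on one graph \cite{SatoSuzuki}.

For directed graphs, Sato and Suzuki \cite{SatoSuzuki} split \eqref{eq:intro} into one problem per row and solved each of them by sorting. Thus a single sweep over the rows gives the exact solution. In their concluding remarks, they observed that the constraint $L=L^\top$ destroys this splitting, and they asked for efficient algorithms for undirected graphs.

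\subsection{Objective and Related works}
Our objective is to determine how far the row-wise approach can be taken for undirected graphs. We allow $r$ sweeps, between which adjacent rows exchange information, and ask for the smallest factor $\rho$ for which $\|A-L\|_\Fro\le\rho\|A-L^*\|_\Fro$ can be guaranteed. Here, $L$ is the output and $L^*$ is the optimal solution.

Other versions of \eqref{eq:intro} have been studied for the entrywise $1$-norm \cite{Sato} and for prescribed connected components \cite{Raj}. The undirected problem can be solved by general methods such as V-FISTA \cite{Beck} or the recent optimal method for strongly convex composite problems \cite{Upadhyaya}. Their guarantees are governed by the square root of the condition number, which here has the order of the maximum degree.

The closest earlier work on the algorithmic side is that of Giselsson and Boyd \cite{GiselssonBoyd}. They showed that Peaceman--Rachford splitting \cite{LionsMercier} contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ when one summand is smooth and strongly convex with condition number $\kappa$. Our algorithms use this splitting with their step size, and we claim no novelty for that contraction factor. We add a reformulation whose condition number does not depend on the maximum degree, and an averaging argument that gives the exact approximation factor after every number of sweeps.

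Our model is a version of the local model of distributed computing \cite{Linial,KMW} in which the graph is known. The exponential decay of influence with distance is known for inverses of band matrices \cite{Demko} and for optimization problems on graphs \cite{Rebeschini,Shin}. Lower bounds of order $\sqrt\kappa\log(1/\varepsilon)$ are known for black-box and decentralized optimization \cite{NemirovskiYudin,Scaman}, where the adversary designs the objective function. In \eqref{eq:intro}, the Hessian is fixed by an unweighted graph and is known to the algorithm, so separate constructions are needed. To our knowledge, the optimal factors and the numbers of sweeps given below have not been determined before.

\subsection{Contribution}
\begin{itemize}
\item Suppose that the edges can be oriented with out-degrees at most $\alpha$; for planar graphs, $\alpha=3$ suffices. Given such an orientation, $r$ sweeps of a sorting algorithm achieve the factor $\coth(r\arsinh\sqrt{2/\alpha})$. For even $\alpha$, this is exactly the best factor that $r$ sweeps can guarantee on this class (Theorem~\ref{thm:alpha}). In particular, $O(\sqrt\alpha\log(1/\varepsilon))$ sweeps of nearly linear cost give the factor $1+\varepsilon\le3/2$, however ill-conditioned the problem is.

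\item For maximum degree at most $\Delta$, we achieve $\coth((2r+1)\arsinh\Delta^{-1/2})$ with $r$ sweeps of linear cost. For even $\Delta$, a graph with $(2r+1)\Delta/2$ nodes shows that this is exactly optimal (Theorem~\ref{thm:Delta}).

\item With unrestricted computation and storage, we determine the worst-case number of sweeps up to an absolute constant factor in terms of the number $n$ of nodes, the number $m$ of edges, and the accuracy (Theorem~\ref{thm:size}). For any fixed approximation factor greater than one, it is $\Theta(\min\{n^{1/3},m^{1/5}\})$, in contrast to the single sweep of the directed case.
\end{itemize}
The lower bounds concern the number of sweeps. They do not bound the running time of unrestricted algorithms.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:loopless} defines the model, constructs the worst-case instances, and gives the matching algorithms. Section~\ref{sec:loopy} treats self-loops, and Section~\ref{sec:conclusion} lists the remaining questions.

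\section{Preliminaries}\label{sec:prelim}
\subsection{Matrices and Vectors}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|_\Fro$ for the Frobenius norm, $\mathrm I$ for the identity matrix, and $\one$ for the vector of ones. Inequalities between vectors are entrywise, $t_+:=\max\{t,0\}$, and $\delta_{ij}$ is the Kronecker delta. For a positive definite matrix $H$, let $\langle u,v\rangle_H:=\langle u,Hv\rangle$, with norm $\|\cdot\|_H$. The Euclidean projection $\Pi_K$ onto a nonempty closed convex set $K$ satisfies
\begin{equation}\label{eq:proj}
\langle \Pi_K(u)-v,\ \Pi_K(u)-u\rangle\le0\qquad(v\in K).
\end{equation}
Running times count operations on real numbers.

\subsection{Graphs}
Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m$ edges, and maximum degree $\Delta(G)$. Its unsigned incidence matrix $B\in\R^{V\times E}$ has $B_{ie}=1$ if $i\in e$ and $B_{ie}=0$ otherwise. For an edge $e$ and a node $i$, let $\dist(e,i)$ be the distance to $i$ from the nearer endpoint of $e$.

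For $w\in\R^E$, let $L(w)$ be the symmetric matrix with diagonal $Bw$, with entries $-w_e$ at the two positions of each edge $e$, and with zeros elsewhere. The set of graph Laplacians of $G$ is
\[
\mathcal L(G):=\{L(w)\mid w\ge0\}.
\]

An orientation gives each edge $e$ a tail $t(e)$ and a head $h(e)$. Let $\alpha(G)$ be the smallest maximum out-degree of an orientation, also called the pseudoarboricity.

\begin{proposition}[Hakimi \cite{Hakimi}]\label{prop:hakimi}
For an integer $\alpha\ge1$, we have $\alpha(G)\le\alpha$ if and only if every $U\subseteq V$ spans at most $\alpha|U|$ edges.
\end{proposition}

For positive integers $\alpha$ and $\Delta$, we define
\[
\theta_\alpha:=\arsinh\sqrt{2/\alpha},\qquad \varphi_\Delta:=\arsinh\sqrt{1/\Delta}.
\]
Since $\arsinh$ is concave on $[0,\infty)$ and $\arsinh\sqrt2>1$, we have
\begin{equation}\label{eq:thetalow}
\theta_\alpha\ge1/\sqrt\alpha.
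\end{equation}

\section{Loop-Less Graph Laplacians}\label{sec:loopless}
In this section, we first prove lower bounds for all row-wise methods. We then derive algorithms that meet them.

\subsection{Problem Formulation}
\begin{framed}
\begin{problem}\label{prob:main}
Given a simple undirected graph $G$ and a matrix $A\in\R^{n\times n}$,
\[
\min_{L}\ \|A-L\|_\Fro^2\quad\text{subject to}\quad L\in\mathcal L(G).
\]
\end{problem}
\end{framed}
Let $L^*$ be the unique solution. Put $c_i:=A_{ii}$ and $a_e:=-(A_{ij}+A_{ji})/2$ for $e=\{i,j\}\in E$. Then
\begin{equation}\label{eq:F}
\|A-L(w)\|_\Fro^2=F(w)+C_A,\qquad F(w):=2\|w-a\|^2+\|c-Bw\|^2,
\end{equation}
where $C_A\ge0$ is the squared distance from $A$ to the symmetric matrices supported on the diagonal and the edges.

We picture one processor at each node. In a \emph{sweep}, processor $i$ reads row and column $i$ of $A$, its own memory, and the data stored on its incident edges. It performs any computation and writes the results on these edges. All processors act simultaneously. Before and after a sweep, each edge may process its stored data together with its own two entries of $A$. By induction, $r$ sweeps give an algorithm of the following kind.

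\begin{definition}[local algorithm]\label{def:local}
Let $r\ge1$ be an integer. An \emph{$r$-local algorithm} on $G$ is a map $A\mapsto L(w)\in\mathcal L(G)$ such that each $w_e$ depends only on the rows and columns of $A$ indexed by nodes $i$ with $\dist(e,i)<r$. It \emph{has factor} $\rho$ if
\[
\|A-L(w)\|_\Fro\le\rho\,\|A-L^*\|_\Fro\qquad\text{for all }A\in\R^{n\times n}.
\]
The infimum of the factors of $r$-local algorithms on $G$ is denoted by $\rho_r(G)$.
\end{definition}

Conversely, every $r$-local algorithm can be carried out in $r$ sweeps by forwarding all data. The map may depend on $G$ in any way, in keeping with the assumption of \cite{SatoSuzuki} that the structure is known. Since $C_A\ge0$, an algorithm has factor $\rho\ge1$ whenever it guarantees $F(w)\le\rho^2\min_{w'\ge0}F(w')$.

\subsection{Worst-Case Instances}\label{sec:lower}
Our instances are exact Laplacians in which some diagonal entries have been perturbed. For $s\in\R^V$ and $E'\subseteq E$, let
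\[
\Phi_s(E'):=\min\{2\|g\|^2+\|s-Bg\|^2\mid g\in\R^E,\ g_e=0\ (e\notin E')\}.
\]
This is the cost of repairing the perturbation $\diag(s)$ by changing only the weights in $E'$. At the minimizer, $y:=s-Bg$ satisfies $2g_e=y_i+y_j$ for $e=\{i,j\}\in E'$. It follows that $\Phi_s(E')=\langle s,y\rangle$, where $y$ is the unique solution of the positive definite system
\begin{equation}\label{eq:normal}
y_i+\frac12\sum_{j:\{i,j\}\in E'}(y_i+y_j)=s_i\qquad(i\in V).
\end{equation}

\begin{lemma}\label{lem:twopoint}
Let $s\ne0$, and let $E_{\rm far}$ be a set of edges $e$ such that $\dist(e,i)\ge r$ whenever $s_i\ne0$. Then
\[
\rho_r(G)^2\ge\frac{\Phi_s(E\setminus E_{\rm far})}{\Phi_s(E)}.
\]
\end{lemma}
\begin{proof}
Let $w^\circ:=\|s\|\one$, $A^\circ:=L(w^\circ)$, and $A:=A^\circ+\diag(s)$. For every $g\in\R^E$,
\[
\|A-L(w^\circ+g)\|_\Fro^2=2\|g\|^2+\|s-Bg\|^2.
\]
The unconstrained minimizer satisfies $2\|g\|^2\le\|s\|^2$, so $w^\circ+g\ge0$. Hence $\|A-L^*\|_\Fro^2=\Phi_s(E)>0$.

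An algorithm with a finite factor returns $w^\circ$ on the input $A^\circ$, because the optimal distance is zero. An edge in $E_{\rm far}$ sees the same data in $A$ as in $A^\circ$. Thus the output $w^\circ+g$ on the input $A$ has $g=0$ on $E_{\rm far}$, and its squared distance from $A$ is at least $\Phi_s(E\setminus E_{\rm far})$.
\end{proof}

In both constructions below, \eqref{eq:normal} leads to the recurrence
\begin{equation}\label{eq:rec}
2\cosh\psi\;p_j-p_{j-1}-p_{j+1}=\delta_{j0}\quad(j\ge0),\qquad p_{-1}:=p_1,
\end{equation}
with $\psi>0$. For every $T>0$, the addition formulas show that it is solved by
\begin{equation}\label{eq:sol}
p_j^{+}:=\frac{\cosh(T-j\psi)}{2\sinh\psi\,\sinh T}
\quad\text{and}\quad
p_j^{-}:=\frac{\sinh(T-j\psi)}{2\sinh\psi\,\cosh T},
\qquad\text{and}\qquad \frac{p_0^+}{p_0^-}=\coth^2T.
\end{equation}
The last identity is the classical relation between the open-circuit and short-circuit impedances of a ladder network \cite{Zobel}.

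We say that two sets of nodes are \emph{joined} if all edges between them are present. For integers $r,b\ge1$, let $C_{r,b}$ consist of disjoint layers $V_{-r},\dots,V_r$ of $b$ nodes each, where consecutive layers are joined and $V_r$ is joined to $V_{-r}$. This graph is $2b$-regular, with $(2r+1)b$ nodes and $(2r+1)b^2$ edges.

\begin{theorem}\label{thm:lowDelta}
For $\Delta=2b$ and $r\ge1$, we have $\rho_r(C_{r,b})\ge\coth((2r+1)\varphi_\Delta)$.
\end{theorem}
\begin{proof}
Let $s$ equal $b/2$ on $V_0$ and zero elsewhere. Let $E_{\rm far}$ consist of the edges between $V_r$ and $V_{-r}$, which are at distance $r$ from $V_0$. We seek a solution of \eqref{eq:normal} that equals $(-1)^jp_{|j|}$ on $V_j$. After multiplication by $2/b$, the equations become \eqref{eq:rec} for $0\le j\le r$, with
\[
\cosh\psi=1+1/b,\qquad\text{that is,}\qquad\psi=2\varphi_\Delta.
\]
In the equation for $j=r$, the symbol $p_{r+1}$ stands for $p_r$ if $E'=E\setminus E_{\rm far}$, and for $-p_r$ if $E'=E$. With $T=(r+\frac12)\psi$, these two end conditions are satisfied by $p^+$ and $p^-$, respectively. Since $\langle s,y\rangle=b^2p_0/2$, Lemma~\ref{lem:twopoint} and \eqref{eq:sol} give the claim.
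\end{proof}

The second construction uses nodes of very large degree. For integers $r,b,M\ge1$, let $P_{r,b,M}$ consist of disjoint layers $V_{-r-1},\dots,V_{r+1}$, where consecutive layers are joined and
\[
n_j:=|V_j|=
\begin{cases}
b&(j\equiv r \bmod 2),\\
M&(j\not\equiv r \bmod 2,\ |j|<r),\\
M^2&(|j|=r+1).
\end{cases}
\]
We call the layers of the first kind \emph{hub layers}. Every edge has exactly one endpoint in a hub layer. Orienting it toward that endpoint shows that $\alpha(P_{r,b,M})\le2b$.

\begin{theorem}\label{thm:lowalpha}
For $\alpha=2b$ and $r\ge1$, we have $\liminf_{M\to\infty}\rho_r(P_{r,b,M})\ge\coth(r\theta_\alpha)$.
\end{theorem}
\begin{proof}
Write $\theta:=\theta_\alpha$, so that $\cosh^2\theta=1+1/b$. Let $s$ equal $\sigma$ on $V_0$ and zero elsewhere, where $\sigma:=M/(2\cosh\theta)$ if $V_0$ is a hub layer and $\sigma:=b/2$ otherwise. Let $E_{\rm far}$ consist of the edges incident to $V_{r+1}\cup V_{-r-1}$, which are at distance $r$ from $V_0$.

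We seek a solution of \eqref{eq:normal} that equals $(-1)^jY_{|j|}$ on $V_j$. With $Y_{-1}:=Y_1$, the equations for $0\le j<r$ are
\[
Y_j+\frac{n_{j-1}}2(Y_j-Y_{j-1})+\frac{n_{j+1}}2(Y_j-Y_{j+1})=\sigma\delta_{j0}.
\]
Put $p_j:=Y_j$ on hub layers and $p_j:=Y_j\cosh\theta$ on the other layers. Multiplying the equations by $2\cosh\theta/M$ and $2/b$, respectively, we obtain
\begin{equation}\label{eq:pert}
2(1+\eta_j)\cosh\theta\;p_j-p_{j-1}-p_{j+1}=\delta_{j0}\qquad(0\le j<r),
\end{equation}
where $\eta_j=1/M$ on hub layers and $\eta_j=0$ otherwise. The remaining equations depend on $E'$.

(i) If $E'=E\setminus E_{\rm far}$, then $Y_{r+1}=0$ and $Y_r+\frac M2(Y_r-Y_{r-1})=0$. Thus
\begin{equation}\label{eq:endopen}
p_{r-1}=(1+2/M)\cosh\theta\;p_r.
\end{equation}

(ii) If $E'=E$, the equation on $V_{r+1}$ gives $Y_{r+1}=bY_r/(b+2)$. The equation on $V_r$ then gives
\begin{equation}\label{eq:endshort}
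p_r=\frac{M}{\bigl(2+M+2M^2/(b+2)\bigr)\cosh\theta}\;p_{r-1}.
\end{equation}

In each case we have a square linear system for $p_0,\dots,p_r$. As $M\to\infty$, \eqref{eq:pert} tends to \eqref{eq:rec} with $\psi=\theta$, while \eqref{eq:endopen} and \eqref{eq:endshort} tend to $p_{r-1}=\cosh\theta\,p_r$ and $p_r=0$. The limiting end condition and the equations for $0<j<r$ force $p$ to be a multiple of $p^+$ in case (i) and of $p^-$ in case (ii), with $T=r\theta$. The equation for $j=0$ forces the multiple to be one. Hence both limiting systems are nonsingular, and the solutions converge to $p^+$ and $p^-$.

For each $M$, the value $\langle s,y\rangle$ is the same positive multiple of $p_0$ in both cases. Therefore $\Phi_s(E\setminus E_{\rm far})/\Phi_s(E)\to\coth^2(r\theta)$, and Lemma~\ref{lem:twopoint} applies.
\end{proof}

\begin{remark}
The bounds hold for every output that leaves the weights on $E_{\rm far}$ unchanged. They therefore cover randomized local algorithms whose factor is measured in expectation, since these must return $w^\circ$ almost surely on $A^\circ$. They also cover methods that start from $w=a$, evaluate $\nabla F$ at most $r$ times, and form new points by taking affine combinations, adding multiples of gradients, and clipping at zero. Here the coefficients may depend on the whole input, as in line searches and conjugate gradients. Indeed, on our inputs the $k$-th gradient vanishes on all edges at distance at least $k$ from $V_0$.
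\end{remark}

\subsection{Proposed Algorithm 1}\label{sec:alg1}
We keep two copies of each weight and penalize their difference. This leads to problems of the following form.
\begin{framed}
\begin{problem}\label{prob:lift}
Given $\theta>0$, $a\in\R^p$, and a nonempty closed convex set $K\subseteq\R^p\times\R^p$,
\[
\min_{x,z}\ f(x,z):=\|x-a\|^2+\frac{\|z-x\|^2}{\sinh^2\theta}\quad\text{subject to}\quad(x,z)\in K.
\]
\end{problem}
\end{framed}
Starting from $\xi^1=\zeta^1=a$, we iterate
\begin{align}
(x^k,z^k)&:=\mathop{\rm argmin}_{(x,z)\in K}\ \cosh^2\theta\,\|x-\xi^k\|^2+\|z-\zeta^k\|^2,\label{eq:it1}\\
\xi^{k+1}&:=a+\frac{e^{-\theta}}{\cosh\theta}\,(2z^k-\zeta^k-a),\qquad
\zeta^{k+1}:=a+e^{-\theta}\cosh\theta\,(2x^k-\xi^k-a).\label{eq:it2}
\end{align}
After $N$ iterations, we form the average
\begin{equation}\label{eq:avg}
(\bar x,\bar z):=\frac{\sum_{k=1}^Ne^{2k\theta}(x^k,z^k)}{\sum_{k=1}^Ne^{2k\theta}}\in K.
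\end{equation}
Steps \eqref{eq:it1} and \eqref{eq:it2} are Peaceman--Rachford splitting in scaled variables. The scaling comes from viewing $\xi$ and $\zeta$ as waves that cross a matched attenuator, as in wave digital filters \cite{Fettweis}. To obtain the exact constant, we compare the iterates with every feasible point, in the manner of Minty \cite{Minty}.

\begin{lemma}\label{lem:key}
For every $N\ge1$, we have $f(\bar x,\bar z)\le\coth^2(N\theta)\,\min_Kf$.
\end{lemma}
\begin{proof}
We use the variable $v:=(\cosh\theta\,(x-a),\,z-a)$. Let $K'$, $v^k$, $u^k$, and $\bar v$ be the images of $K$, $(x^k,z^k)$, $(\xi^k,\zeta^k)$, and $(\bar x,\bar z)$. Let $S$ be the matrix that exchanges the two halves of a vector, and put $q:=e^{-\theta}$ and $H:=\cosh\theta\,\mathrm I-S$. The matrix $S$ is symmetric and orthogonal, $H$ is positive definite, and
\[
\|v\|_H^2=\cosh\theta\,\sinh^2\theta\;f(x,z).
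\]
The iteration reads
\[
u^1=0,\qquad v^k=\Pi_{K'}(u^k),\qquad u^{k+1}=qS(2v^k-u^k).
\]

Fix any $v\in K'$ and define $u:=(Sv-qv)/\sinh\theta$. Using $2\sinh\theta+q=1/q$, $\sinh\theta+q=\cosh\theta$, and $1+q^2=2q\cosh\theta$, we obtain
\[
u=qS(2v-u),\qquad v-u=\frac{Hv}{\sinh\theta},\qquad\|u\|^2=\frac{2q}{\sinh^2\theta}\|v\|_H^2.
\]
The first two identities and \eqref{eq:proj} give
\begin{align*}
q^{-2}\|u^{k+1}-u\|^2&=\|2(v^k-v)-(u^k-u)\|^2\\
&=\|u^k-u\|^2+4\langle v^k-v,\ (v^k-u^k)-(v-u)\rangle\\
&\le\|u^k-u\|^2-\frac4{\sinh\theta}\langle v^k-v,v\rangle_H.
\end{align*}
We multiply by $q^{-2(k-1)}$ and sum over $k=1,\dots,N$. The squared norms telescope, and the multipliers add up to $q(e^{2N\theta}-1)/(2\sinh\theta)$. Hence
\[
\frac{2q(e^{2N\theta}-1)}{\sinh^2\theta}\langle\bar v-v,v\rangle_H\le\|u^1-u\|^2=\frac{2q}{\sinh^2\theta}\|v\|_H^2.
\]
With $\rho:=\coth(N\theta)=1+2/(e^{2N\theta}-1)$, this says that $2\langle\bar v,v\rangle_H\le(1+\rho)\|v\|_H^2$. Equivalently,
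\begin{equation}\label{eq:minty}
\|\bar v\|_H\le\|(1+\rho)v-\bar v\|_H\qquad\text{for all }v\in K'.
\end{equation}
Let $v^*$ minimize $\|\cdot\|_H$ over $K'$. By convexity, $v:=(\bar v+\rho v^*)/(1+\rho)$ belongs to $K'$. For this choice, \eqref{eq:minty} becomes $\|\bar v\|_H\le\rho\|v^*\|_H$.
\end{proof}

We now write Problem~\ref{prob:main} as Problem~\ref{prob:lift}. Fix an orientation with out-degrees at most $\alpha$. Add \emph{dummy edges}, each with a tail, no head, and $a_e=0$, until every node is the tail of exactly $\alpha$ edges. Let $\theta:=\theta_\alpha$, and let $K$ be defined by $x_e\ge0$ for $e\in E$, by $x_e=0$ for dummy edges, and by
\begin{equation}\label{eq:K}
\sum_{e:\,h(e)=i}x_e+\sum_{e:\,t(e)=i}z_e=c_i\qquad(i\in V).
\end{equation}
We identify $x$ with its restriction to $E$.

\begin{lemma}\label{lem:lift}
For every $x\ge0$, we have $\min\{f(x,z)\mid(x,z)\in K\}=F(x)/2$.
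\end{lemma}
\begin{proof}
Constraint \eqref{eq:K} says that the $\alpha$ numbers $z_e-x_e$ with $t(e)=i$ add up to $c_i-(Bx)_i$. The smallest possible sum of their squares is $(c_i-(Bx)_i)^2/\alpha$. Since $1/\sinh^2\theta=\alpha/2$, the claim follows.
\end{proof}

Each variable occurs in at most one of the constraints \eqref{eq:K}, so step \eqref{eq:it1} splits over the nodes. At node $i$, put $\gamma:=c_i-\sum_{t(e)=i}\zeta_e$, and let $x,\xi\in\R^d$ be indexed by the $d$ edges with head $i$. The optimal $z$ for a given $x$ is
\begin{equation}\label{eq:z}
z_e=\zeta_e+(\gamma-\one^\top x)/\alpha\qquad(t(e)=i).
\end{equation}
Substituting \eqref{eq:z} and using $\alpha\cosh^2\theta=\alpha+2$, we are left with the following problem.
\begin{framed}
\begin{problem}[row problem]\label{prob:row}
\[
\min_{x\in\R^d}\ (\alpha+2)\|x-\xi\|^2+(\gamma-\one^\top x)^2\quad\text{subject to}\quad x\ge0.
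\]
\end{problem}
\end{framed}
With $1$ in place of $\alpha+2$, this is the one-block problem of \cite{SatoSuzuki}, up to the sign of $x$. Their solution by sorting carries over.

\begin{lemma}\label{lem:row}
Let $S_j$ be the sum of the $j$ largest entries of $\xi$, with $S_0=0$. The solution of Problem~\ref{prob:row} is
\[
x_e=(\xi_e+\lambda)_+,\qquad\lambda:=\min_{0\le j\le d}\frac{\gamma-S_j}{\alpha+2+j}.
\]
\end{lemma}
\begin{proof}
The KKT conditions are $x_e=(\xi_e+\lambda)_+$ with $(\alpha+2)\lambda=\gamma-\one^\top x$. Thus $\lambda$ is determined by
\[
\gamma=(\alpha+2)\lambda+\sum_e(\xi_e+\lambda)_+=\max_{0\le j\le d}\{(\alpha+2+j)\lambda+S_j\}.
\]
A maximum of increasing affine functions reaches $\gamma$ at the first point where one of them does.
\end{proof}

\begin{algorithm}[ht]
\caption{Row-wise sorting (for Problem~\ref{prob:main})}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $A$, an orientation of $G$ with out-degrees at most $\alpha$, the number $r$ of sweeps
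\STATE Add the dummy edges. Set $\theta\leftarrow\theta_\alpha$, $\xi^1\leftarrow a$, $\zeta^1\leftarrow a$.
\FOR{$k=1,\dots,r$}
\STATE At each node, compute its entries of $x^k$ and $z^k$ by Lemma~\ref{lem:row} and \eqref{eq:z}.
\STATE On each edge, compute $\xi^{k+1}_e$ and $\zeta^{k+1}_e$ by \eqref{eq:it2}.
\ENDFOR
\ENSURE $L(\bar x)$, where $\bar x$ is given by \eqref{eq:avg} with $N=r$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alpha}
For all integers $\alpha,r\ge1$, Algorithm~\ref{alg:1} is $r$-local and has factor $\coth(r\theta_\alpha)$. If $\alpha$ is even, then
\[
\sup_{G:\ \alpha(G)\le\alpha}\rho_r(G)=\coth(r\theta_\alpha).
\]
\end{theorem}
\begin{proof}
Each iteration is one sweep. By Lemmas~\ref{lem:key} and \ref{lem:lift},
\[
F(\bar x)\le2f(\bar x,\bar z)\le2\coth^2(r\theta_\alpha)\min_Kf=\coth^2(r\theta_\alpha)\min_{w\ge0}F(w).
\]
The matching lower bound is Theorem~\ref{thm:lowalpha}.
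\end{proof}

\begin{corollary}\label{cor:cost}
Let $\varepsilon>0$. Algorithm~\ref{alg:1} has factor $1+\varepsilon$ for
\[
r=\left\lceil\frac{\ln(1+2/\varepsilon)}{2\theta_\alpha}\right\rceil,
\]
and each sweep takes $O(n+m\log(\Delta(G)+1))$ time. If $\alpha$ is even, no smaller $r$ allows the factor $1+\varepsilon$ on all graphs with $\alpha(G)\le\alpha$.
\end{corollary}
\begin{proof}
The inequality $\coth(r\theta_\alpha)\le1+\varepsilon$ is equivalent to $2r\theta_\alpha\ge\ln(1+2/\varepsilon)$. The dummy edges of a node carry equal values, so only one of them has to be stored. Apart from sorting, a sweep then takes linear time.
\end{proof}

\begin{remark}
The orientation does not depend on $A$. It is computed once, and this preprocessing is not counted as sweeps. Repeatedly deleting a node of minimum degree and orienting its remaining edges away from it takes linear time \cite{MatulaBeck}. The resulting out-degrees are at most $2\alpha(G)$, because every subgraph has average degree at most $2\alpha(G)$.
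\end{remark}

\subsection{Proposed Algorithm 2}\label{sec:alg2}
When $\Delta(G)\le\Delta$, we use a second reformulation that needs no orientation. Index $x$ and $z$ by the half-edges $(i,e)$ with $i\in e$, and put $a_{(i,e)}:=a_e$. Add dummy half-edges with $a=0$ until each node has exactly $\Delta$ half-edges. Let $\theta:=\varphi_\Delta$ and $K:=X\times Z$, where
\begin{align*}
X&:=\{x\mid x_{(i,e)}=x_{(j,e)}\ge0\ \text{for }e=\{i,j\}\in E,\ \ x=0\text{ on dummy half-edges}\},\\
Z&:=\Bigl\{z\Bigm|\sum_ez_{(i,e)}=c_i\ \text{for }i\in V\Bigr\}.
\end{align*}
The sum includes the dummy half-edges of $i$. A point $x\in X$ corresponds to a weight vector $w\ge0$. The $\Delta$ numbers $z_{(i,e)}-x_{(i,e)}$ at node $i$ add up to $c_i-(Bw)_i$, and $1/\sinh^2\theta=\Delta$. As in Lemma~\ref{lem:lift}, it follows that
\begin{equation}\label{eq:lift2}
\min_{z\in Z}f(x,z)=F(w).
\end{equation}

\begin{algorithm}[ht]
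\caption{Half-edge splitting (for Problem~\ref{prob:main})}\label{alg:2}
\begin{algorithmic}[1]
\REQUIRE $A$, a graph $G$ with $\Delta(G)\le\Delta$, the number $r$ of sweeps
\STATE Add the dummy half-edges. Set $\theta\leftarrow\varphi_\Delta$, $\xi^1\leftarrow a$, $\zeta^1\leftarrow a$.
\FOR{$k=1,\dots,2r$}
\STATE $x^k\leftarrow\Pi_X(\xi^k)$, $z^k\leftarrow\Pi_Z(\zeta^k)$. Compute $\xi^{k+1}$ and $\zeta^{k+1}$ by \eqref{eq:it2}.
\ENDFOR
\STATE $x^{2r+1}\leftarrow\Pi_X(\xi^{2r+1})$
\ENSURE $L(w)$, where $w$ corresponds to $\bar x$ in \eqref{eq:avg} with $N=2r+1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:Delta}
For all integers $\Delta,r\ge1$, Algorithm~\ref{alg:2} is $r$-local, takes $O(r(n+m))$ time, and has factor $\coth((2r+1)\varphi_\Delta)$. If $\Delta$ is even, then
\[
\max_{G:\ \Delta(G)\le\Delta}\rho_r(G)=\coth((2r+1)\varphi_\Delta),
\]
and the maximum is attained by $C_{r,\Delta/2}$.
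\end{theorem}
\begin{proof}
The projection $\Pi_X$ averages the two entries of each edge and clips the result at zero, so it needs no sweep. The projection $\Pi_Z$ adds a common number to the entries at each node, so it needs one sweep. In \eqref{eq:it2}, $\xi^{k+1}$ is computed from $(z^k,\zeta^k)$, and $\zeta^{k+1}$ from $(x^k,\xi^k)$. By induction,
\begin{itemize}
\item $\xi^k$ and $x^k$ are available after $\lfloor k/2\rfloor$ sweeps;
\item $\zeta^k$ is available after $\lfloor(k-1)/2\rfloor$ sweeps, and $z^k$ after $\lfloor(k+1)/2\rfloor$ sweeps.
\end{itemize}
Hence $x^1,\dots,x^{2r+1}$ are available after $r$ sweeps. Storing one dummy half-edge per node gives the time bound. The factor follows from Lemma~\ref{lem:key} and \eqref{eq:lift2}; the vector $z^{2r+1}$ is needed only in the analysis. The matching lower bound is Theorem~\ref{thm:lowDelta}.
\end{proof}

\subsection{Graphs of a Given Size}\label{sec:size}
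For a fixed factor, Algorithm~\ref{alg:1} uses $\Theta(\sqrt n)$ sweeps on a dense graph. This can be improved, because the dense part of a graph cannot extend far. We therefore treat each of its components as a single row.

\begin{lemma}\label{lem:core}
For every graph $G$ and all integers $\alpha,N\ge1$, there is an $r$-local algorithm on $G$ with factor $\coth(N\theta_\alpha)$ and
\[
r\le N+\min\{3n/\alpha,\ 6m/\alpha^2\}.
\]
\end{lemma}
\begin{proof}
As long as the remaining graph has a node of degree at most $\alpha$, orient its remaining edges away from it and delete it. Let $U$ be the set of nodes that are left, possibly empty. Every node of the induced graph $G[U]$ has more than $\alpha$ neighbors in $U$, so
\begin{equation}\label{eq:U}
|U|\le\min\{n,\ 2m/\alpha\}.
\end{equation}

We use the reformulation of Section~\ref{sec:alg1} with one change. An edge $e$ of $G[U]$ has no tail, both of its endpoints count as heads in \eqref{eq:K}, and we impose $z_e=x_e$. Each node of $U$ is the tail of $\alpha$ dummy edges. The proof of Lemma~\ref{lem:lift} is unchanged, so $N$ iterations give the factor $\coth(N\theta_\alpha)$ by Lemma~\ref{lem:key}.

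Call each node outside $U$ and each connected component of $G[U]$ a \emph{block}. Step \eqref{eq:it1} splits over the blocks, and step \eqref{eq:it2} moves data only within a block or between adjacent blocks. Let $i$ be a head of an edge $e$. By induction, $\bar x_e$ depends only on the rows and columns of nodes $j$ that can be reached from $i$ by a path through at most $N$ blocks. Such a path has at most $N$ nodes outside $U$.

Partition the component of $i$ into levels by the distance from $i$, and let $\tau$ be the number of levels that meet $U$. A path from $i$ to $j$ meets all the levels $0,\dots,\dist(i,j)$. Hence $\dist(i,j)+1\le N+\tau$, and so $\dist(e,j)<N+\tau$.

To bound $\tau$, we use the standard count behind diameter bounds for graphs of large minimum degree \cite{EPPT}. Choose one node of $U$ in each of the $\tau$ levels. Each chosen node has more than $\alpha$ neighbors in $U$. Each node is adjacent to at most three chosen nodes, since its neighbors lie in three consecutive levels. Thus $\tau\alpha\le3|U|$, and \eqref{eq:U} completes the proof.
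\end{proof}

For integers $n,m\ge1$ and real $t>0$, let $R(n,m,t)$ be the least $r\ge1$ such that every graph with at most $n$ nodes and at most $m$ edges admits an $r$-local algorithm with factor $\coth t$. The factor $1+\varepsilon$ corresponds to $t=\frac12\ln(1+2/\varepsilon)$.

\begin{theorem}\label{thm:size}
Let $\mu:=\min\{n^{1/3}t^{2/3},\ m^{1/5}t^{4/5},\ n,\ m\}$. Then
\[
\mu/3\le R(n,m,t)\le8\mu+1.
\]
\end{theorem}
\begin{proof}
We first prove the lower bound. Suppose that $r\ge1$ and $\ell:=2r+1\le\mu$. Put
\[
b:=\lceil\ell^2/(2t^2)\rceil\le\max\{1,\ \ell^2/t^2\}.
\]
The graph $C_{r,b}$ has at most $\max\{\ell,\ell^3/t^2\}\le n$ nodes and at most $\max\{\ell,\ell^5/t^4\}\le m$ edges. Moreover, $\ell\varphi_{2b}<\ell/\sqrt{2b}\le t$. By Theorem~\ref{thm:lowDelta}, $\rho_r(C_{r,b})>\coth t$. Therefore $R:=R(n,m,t)$ satisfies $3R\ge2R+1>\mu$.

We turn to the upper bound. With $r=\min\{n,m\}$, each edge sees its whole connected component, so the exact solution is $r$-local. This settles the case $\mu=\min\{n,m\}$. In the other cases, we apply Lemma~\ref{lem:core} with $N:=\lceil t\sqrt\alpha\rceil$, for which $N\theta_\alpha\ge t$ by \eqref{eq:thetalow}.

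(i) If $\mu=n^{1/3}t^{2/3}$, then $t\le n$. Take $\alpha:=\lceil(n/t)^{2/3}\rceil\le2(n/t)^{2/3}$. Then $r\le1+\sqrt2\mu+3\mu$.

(ii) If $\mu=m^{1/5}t^{4/5}$, then $t\le m$. Take $\alpha:=\lceil(m/t)^{2/5}\rceil\le2(m/t)^{2/5}$. Then $r\le1+\sqrt2\mu+6\mu$.
\end{proof}

The algorithm of Lemma~\ref{lem:core} solves quadratic programs on the components of $G[U]$. We do not claim that it has nearly linear cost per sweep.

\subsection{Comparison}
The Hessian of $F/2$ is $2\mathrm I+B^\top B$. Let $\Delta=\Delta(G)\ge1$. The diagonal entries of this matrix equal $4$, and its row sums are at most $2\Delta+2$. Its principal submatrix on a largest star has the eigenvalue $\Delta+3$. Its condition number therefore satisfies $(\Delta+3)/4\le\kappa\le\Delta+1$.

V-FISTA uses one sweep per iteration, and its bound on the objective gap decreases by $1-\kappa^{-1/2}$ in each iteration \cite{Beck}. Table~\ref{tab} compares this with our bounds, using $\coth^2T-1\sim4e^{-2T}$ as $T\to\infty$.

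\begin{table}[ht]
\centering
\caption{Asymptotic decrease per sweep of the guaranteed objective gap. The approximations are for large $\alpha$ and $\Delta$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Algorithm&Decrease per sweep&Time per sweep&Exactly optimal for\\
\midrule
V-FISTA&$1-1/\sqrt{\Delta+1}$&$O(n+m)$&---\\
Algorithm~\ref{alg:1}&$e^{-2\theta_\alpha}\approx1-\sqrt{8/\alpha}$&$O(n+m\log(\Delta+1))$&$\alpha(G)\le\alpha$, $\alpha$ even\\
Algorithm~\ref{alg:2}&$e^{-4\varphi_\Delta}\approx1-4/\sqrt\Delta$&$O(n+m)$&$\Delta(G)\le\Delta$, $\Delta$ even\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[planar graphs]
By Proposition~\ref{prop:hakimi}, planar graphs have $\alpha(G)\le3$, and bipartite planar graphs have $\alpha(G)\le2$. The graph $P_{r,1,M}$ is a chain of copies of $K_{2,M}$ with leaves attached at both ends, so it is bipartite and planar. Hence the best factor on bipartite planar graphs is exactly $\coth(r\ln(1+\sqrt2))$.

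For $\varepsilon=10^{-6}$, the quotient in Corollary~\ref{cor:cost} is about $9.73$ for $\alpha=3$ and about $8.23$ for $\alpha=2$. Thus ten sweeps of Algorithm~\ref{alg:1} give the factor $1+10^{-6}$ on every planar graph, and no method can guarantee this with eight. In comparison, if the graph has a node of degree $10^4$, then $1-\kappa^{-1/2}>0.98$.
\end{example}

\section{Loopy Graph Laplacians}\label{sec:loopy}
In this section, we show that allowing self-loops does not change the worst-case bounds.

\subsection{Problem Formulation}
Let $V^\circ\subseteq V$ be the set of nodes with a self-loop. As in \cite{SatoSuzuki}, the row sums at these nodes may be positive. The graph $G$ and its parameters refer to the edges that are not loops.
\begin{framed}
\begin{problem}\label{prob:loopy}
Given $G$, $V^\circ$, and $A\in\R^{n\times n}$,
\[
\min_{w,\omega}\ \|A-L(w)-\diag(\omega)\|_\Fro^2\quad\text{subject to}\quad w\ge0,\ \ \omega\ge0,\ \ \omega_i=0\ (i\notin V^\circ).
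\]
\end{problem}
\end{framed}
For a given $w$, the best loop weights are $\omega_i=(c_i-(Bw)_i)_+$ for $i\in V^\circ$. We let each node set them from the final $w$, and we impose Definition~\ref{def:local} on $w$. Then \eqref{eq:F} holds with $F$ replaced by
\[
F^\circ(w):=2\|w-a\|^2+\sum_{i\notin V^\circ}((Bw)_i-c_i)^2+\sum_{i\in V^\circ}((Bw)_i-c_i)_+^2.
\]

\subsection{Proposed Algorithms for Loopy Laplacians}
For $i\in V^\circ$, replace ``$=c_i$'' by ``$\le c_i$'' in \eqref{eq:K} and in the definition of $Z$. In Algorithm~\ref{alg:1}, node $i$ then accepts $x_e=(\xi_e)_+$ and $z_e=\zeta_e$ if they satisfy the inequality. Otherwise the inequality is active at the minimizer, and the node proceeds as before. The projection $\Pi_Z$ is handled in the same way. This is the test that \cite{SatoSuzuki} uses for directed graphs.

\begin{theorem}
With this change, the upper bounds of Theorems~\ref{thm:alpha}, \ref{thm:Delta}, and \ref{thm:size} hold for Problem~\ref{prob:loopy} for every $V^\circ$. The lower bounds hold when the worst case is also taken over $V^\circ$.
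\end{theorem}
\begin{proof}
The set $K$ remains nonempty, closed, and convex, and it has the same product structure. Hence Lemma~\ref{lem:key} and the locality arguments apply. At $i\in V^\circ$, the differences $z-x$ must now add up to at most $c_i-(Bw)_i$. The smallest sum of their squares is $((Bw)_i-c_i)_+^2$ divided by their number. Thus Lemma~\ref{lem:lift} and \eqref{eq:lift2} hold with $F^\circ$ in place of $F$, which gives the upper bounds. The lower bounds are the case $V^\circ=\emptyset$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
We have shown that the row-wise method of Sato and Suzuki extends to undirected graphs as an approximation algorithm, and we have determined the cost of the symmetry constraint in sweeps. The optimal factor is known exactly for every number of sweeps when the graphs have an even bound on the pseudoarboricity or on the maximum degree. In terms of the numbers of nodes and edges, the optimal number of sweeps is known up to a constant factor.

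Two questions remain. First, for odd $\alpha\ge3$, our results only place the optimal factor between $\coth(r\theta_{\alpha-1})$ and $\coth(r\theta_\alpha)$, and there is a similar gap for odd $\Delta\ge3$. Our instances need an even number because they divide the edges of a node equally between two adjacent layers. For $\alpha=1$, we have only the upper bound. Second, we do not know whether the $O(\min\{n^{1/3},m^{1/5}\})$ sweeps of Theorem~\ref{thm:size} can be carried out with a bounded number of stored values per edge and nearly linear time per sweep.

\end{document}
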